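# A short convergence proof for the semi-analytical algorithm for the linear minimum-time problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buzikov and Mayer proposed a semi-analytical algorithm for steering a linear system to a moving target in minimum time. We give a short proof of its convergence under their assumptions: the system is normal, the target is compact and strictly convex, both have bounded speed, and the minimum time is finite. One elementary lemma yields the termination of the Gilbert, Gilbert–Johnson–Keerthi and steepest ascent subroutines, so no convergence theorem is quoted. The computed time tends to the minimum time. If the minimum time is positive, every limit point of the computed support vectors is optimal, so these vectors converge whenever the optimal one is unique. An example shows that uniqueness, which the original statement presupposes, can fail, and that the vectors may then have no limit.

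## 1. Introduction

Two classical methods solve the minimum-time problem for linear systems. The method of Neustadt (1960) and Eaton (1962) tilts a hyperplane separating the target from the reachable set, so as to keep them separated for as long as possible. The method of Ho (1962), developed by Barr and Gilbert (1969), alternates between computing the distance between the two sets and increasing the time. The distance can be found by the algorithm of Gilbert (1966) or by its refinement, the GJK algorithm (Gilbert, Johnson and Keerthi, 1988; Gilbert and Foo, 1990).

The semi-analytical algorithm of Buzikov and Mayer (2024) follows the second method. Its time increment is a lower estimate of the distance divided by a bound on the speed. Steps of this kind are known in collision detection as conservative advancement (Mirtich, 1996), and Buzikov (2024) used them for the interception of a moving point. Buzikov and Mayer also introduced a steepest ascent algorithm for the distance. Their main theorem, in Section 6.3 of their paper, asserts convergence with any of the three distance algorithms.

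Their proof is the only one known to us. It uses the maximum principle, derivatives of the lower estimate in time and in the support vector, continuity of the contact point in time, and minimum norm duality. Steepest ascent requires three further lemmas and a long limiting argument. The convergence of the other two distance algorithms is quoted from Gilbert (1966), Barr (1969) and Gilbert and Foo (1990).

The purpose of this paper is to prove the theorem without these tools. The key observation is that the distance algorithms perform the same step with two sets interchanged. Let $K$ be the difference of the target and the reachable set, and let $B$ be the unit ball. The Gilbert and GJK algorithms move a point of $K$ so as to increase $\min_{y\in B}(x,y)=-\|x\|$. Steepest ascent moves a point of $B$ so as to increase $\min_{y\in K}(p,y)$. Lemma 1, applied once to $B$ and once to $K$, shows that every iteration gains a fixed amount until the stopping test holds. Beyond elementary analysis, we use only the classical strict convexity of the reachable set of a normal system, on which the definition of the algorithms already relies.

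Several ingredients are borrowed. Gilbert's algorithm and GJK are known to be forms of the method of Frank and Wolfe (1956); see Ramdas and Peña (2014) and Montaut et al. (2024). Bach (2015) studies related primal–dual correspondences. Deducing progress from uniform continuity is a standard device (Polak, 1971), which Xu (2017) applies to the Frank–Wolfe method. Our treatment of the outer loop keeps the idea of Buzikov and Mayer that the time steps never overshoot and cannot become small. Our contribution is the common derivative-free treatment of all inner loops, including the halving rule and the normalization in steepest ascent, and the short proof that results.

One clause of the original theorem needs correction. It states that the support vectors converge to the unique optimal one. That vector need not be unique, and the clause also fails when the minimum time is zero. We prove the clause whenever the minimum time is positive and the optimal vector is unique, and we show that neither condition can be dropped. No other assumption is added.

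Section 2 proves the basic lemma. Section 3 states the problem, and Section 4 gives three facts about the distance estimates. Section 5 treats the distance algorithms, Section 6 proves the main theorem, and Section 7 concludes.

## 2. Preliminaries

States and support vectors are elements of $\mathbb R^n$, with inner product $(\cdot,\cdot)$. A nonempty compact convex set $M$ is *strictly convex* if every nonzero linear form attains its minimum on $M$ at exactly one point. Single points qualify. For such a set and $a\ne0$, put

$$
h_M(a)=\min_{y\in M}(a,y),\qquad z_M(a)=\arg\min_{y\in M}(a,y).
$$

The *contact function* of $M$ is $s_M(a)=z_M(-a)$. For the unit ball, $h_B(a)=-\|a\|$ and $z_B(a)=-a/\|a\|$.

Multiplying $a$ by a positive number multiplies $h_M(a)$ by that number and does not change $z_M(a)$. Both functions are continuous for $a\neq 0$: if $a_k\to a$, every limit point of $z_M(a_k)$ minimizes $(a,\cdot)$ on $M$ and therefore equals $z_M(a)$. Since $h_M(a)\le(a,z_M(b))$, we have

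$$
h_M(b)\ge h_M(a)+(b-a,\,z_M(b)),\qquad a,b\ne0. \tag{1}
$$

**Lemma 1.** *Let $M$ be a strictly convex compact set and let $X\subset\mathbb R^n\setminus\{0\}$ be compact. Let $d:X\to\mathbb R^n$ be continuous, with $(d(a),z_M(a))>0$ on $X$. Then, for every sufficiently small $\lambda>0$ and all $a\in X$,*

$$
\big(d(a),\,z_M(a+\beta d(a))\big)\ge\lambda\quad\text{for }0\le\beta\le2\lambda, \tag{2}
$$

$$
h_M(a+\lambda d(a))\ge h_M(a)+\lambda^2. \tag{3}
$$

**Proof.** For small $\beta_0>0$, the left side of (2) is defined and uniformly continuous on $X\times[0,\beta_0]$. At $\beta=0$ it has a positive minimum over $X$. This gives (2). Inequality (1) with $b=a+\lambda d(a)$ then gives (3). ∎

## 3. Problem formulation

### 3.1. General problem

Consider the system

$$
\dot s=A(t)s+u,\qquad s(0)=s_0,
$$

with a locally integrable matrix $A$. Admissible controls are measurable functions with values in a nonempty compact set $U\subset\mathbb R^n$. Write $s(t;u)$ for the solution, $R(t)$ for the set of all states $s(t;u)$, and $G(t)$ for the target. The minimum time is

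$$
T^*=\inf\{t\ge0:\ R(t)\cap G(t)\ne\varnothing\}.
$$

### 3.2. Assumptions

We keep the labels of Buzikov and Mayer (2024).

- **RP1** (normality). Two admissible controls that lead to the same point of $\partial R(t)$ agree almost everywhere on $[0,t]$.
- **RP2** (speed of the plant). There is $v_R>0$ such that $\|\dot s(t;u)\|\le v_R$ for every admissible $u$ and almost all $t\geq0$.
- **RT4** (speed of the target; it includes their RT1–RT3). The set $G(t)$ is compact, strictly convex and continuous in $t$. For each $p\ne0$, the function $t\mapsto s_{G(t)}(p)$ is differentiable, and its derivative has norm at most a constant $v_G\ge0$ independent of $p$.

These assumptions are in force from now on, and $v=v_R+v_G$. The set $R(t)$ is compact and convex, and under RP1 it is strictly convex (Lee and Markus, 1967, Chapter 2). Appendix A recalls the reason for strictness.

## 4. Geometric view

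The set $K(t)=G(t)-R(t)$ is compact and strictly convex, because a linear form is minimized over the two terms separately. The target is reachable at time $t$ exactly when $0\in K(t)$. Put

$$
z(t,p)=z_{K(t)}(p)=s_{G(t)}(-p)-s_{R(t)}(p),\qquad h(t,p)=h_{K(t)}(p).
$$

For a unit vector $p$, the numbers $h(t,p)$ and $\|z(t,p)\|$ are the distance estimates $\rho_{\rm lower}$ and $\rho_{\rm upper}$ of Buzikov and Mayer. Their difference is

$$
\delta(t,p)=\|z(t,p)\|-h(t,p)\ge0.
$$

**Lemma 2.** *Let $\|p\|=1$ and $t,t'\ge0$.*

*(a) $|h(t,p)-h(t',p)|\le v|t-t'|$. In particular, $h$ is jointly continuous in $t$ and the unit vector $p$.*

*(b) $0\in K(t)$ if and only if $h(t,r)\le0$ for all unit vectors $r$.*

*(c) If $0\in K(t)$ and $h(t,p)\ge0$, then $z(t,p)=0$.*

**Proof.** We have $h(t,p)=(p,s_{G(t)}(-p))-\max_u(p,s(t;u))$. The first term is $v_G$-Lipschitz in $t$, and the second is a maximum of $v_R$-Lipschitz functions. This proves (a). Part (b) is the separation of a point from a compact convex set. In (c), the origin minimizes $(p,\cdot)$ on $K(t)$, and the minimizer is unique. ∎

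By (a) and (b), the times with $0\in K(t)$ form a closed set. Hence $0\in K(T^*)$ if $T^*<\infty$. An *optimal support vector* is a solution of

$$
\delta(T^*,p)=0,\qquad\|p\|=1. \tag{4}
$$

By (c), such a vector satisfies $s_{R(T^*)}(p)=s_{G(T^*)}(-p)$. The control leading to this point is therefore time-optimal.

## 5. Algorithms for computing the distance

In this section $t$ is fixed and omitted from $K$, $z$ and $h$. Given $\alpha>0$, the subroutines $\mathbf{GJK}^*$, $\mathbf G$ and $\mathbf{SA}$ look for a unit vector $p$ with $\delta\le\alpha h$, that is,

$$
\|z(p)\|\le(1+\alpha)h(p). \tag{5}
$$

Each returns its input unchanged if the input already satisfies (5).

### 5.1. Gilbert and Gilbert–Johnson–Keerthi algorithms

These algorithms replace a point $x\in K$ by a point $x^+$. The new point is the point nearest to the origin in a polytope that lies in $K$ and contains both $x$ and $z(x)$. For Gilbert's algorithm $\mathbf G$, the polytope is the segment $[x,z(x)]$.¹ For $\mathbf{GJK}$ and $\mathbf{GJK}^*$, it is spanned by $z(x)$ and the vertices retained from the preceding step, whose convex hull contains $x$. We need only that

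$$
x^+\in K,\qquad\|x^+\|\le\|x+\lambda(z(x)-x)\|\quad\text{for }0\le\lambda\le1. \tag{6}
$$

> **Algorithm 1:** $\mathbf{GJK}_\varepsilon(t,p)$
> 1. Set $x\gets z(p)$.
> 2. While $\|x\|>\varepsilon$ and $\|x\|-h(x/\|x\|)>\varepsilon$, set $x\gets x^+$.
> 3. Return $x$.

> **Algorithm 2:** $\mathbf{GJK}^*_\alpha(t,p)$ and $\mathbf G_\alpha(t,p)$
> 1. Set $x\gets z(p)$.
> 2. While $p$ violates (5), set $p\gets x/\|x\|$ and then $x\gets x^+$.
> 3. Return $p$.

¹ Our $x$ is the vector $-\mathbf s$ of Buzikov and Mayer. Line 5 of their Algorithm 3 has a plus sign where the projection onto the segment requires a minus. We use Gilbert's step, as their text describes it.

**Lemma 3.** *Let $\varepsilon,\alpha>0$ and $\|p\|=1$. Algorithm 1 terminates. If $0\notin K$, Algorithm 2 terminates.*

**Proof.** In an infinite run, all iterates $x$ would lie in the set

$$
X=\{x\in K:\ \|x\|\ge\varepsilon,\ \ \|x\|-h(x/\|x\|)\ge\varepsilon\}
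$$

for Algorithm 1, or in the set

$$
X=\{x\in K:\ \|z(x)\|\ge(1+\alpha)h(x/\|x\|)\}
$$

for Algorithm 2. In both cases $X$ is compact and $0\notin X$. Moreover, $z(x)\ne x$ on $X$, because equality would give $h(x/\|x\|)=\|z(x)\|=\|x\|>0$.

Since $z(x)$ is the only minimizer of $(x,\cdot)$ on $K$, it follows that $(x,z(x))<(x,x)$ on $X$. Thus $d(x)=z(x)-x$ satisfies $(d(x),z_B(x))>0$. Lemma 1 with $M=B$ provides $\lambda\in(0,1]$ such that, by (6) and (3),

$$
\|x^+\|\le\|x+\lambda d(x)\|\le\|x\|-\lambda^2,\qquad x\in X.
$$

The norm cannot decrease by $\lambda^2$ infinitely often. ∎

### 5.2. Steepest ascent algorithm

Suppose that $0\notin K$. For a unit vector $p$, put $q(p)=z(p)/\|z(p)\|-p$.

> **Algorithm 3:** $\mathbf{SA}_\alpha(t,p;\gamma)$
> 1. While $p$ violates (5):
>    - while $\big(q(p),z(p+\gamma q(p))\big)<0$, set $\gamma\gets\gamma/2$;
>    - set $w\gets p+\gamma q(p)$ and $p\gets w/\|w\|$.
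> 2. Return $p$.

**Lemma 4.** *Let $0\notin K$, $\alpha>0$, $\|p\|=1$, $h(p)\ge0$ and $0<\gamma\le1$. Then Algorithm 3 terminates.*

**Proof.** Every iteration starts in the compact set

$$
X=\{p:\ \|p\|=1,\ \ \|z(p)\|\ge(1+\alpha)h(p)\}.
$$

On this set,

$$
(q(p),z(p))=\|z(p)\|-h(p)\ge\frac{\alpha}{1+\alpha}\|z(p)\|>0.
$$

Apply Lemma 1 with $M=K$ and $d=q$, choosing $\lambda$ no larger than the initial $\gamma$.

Consider an iteration that starts with $h(p)\ge0$ and $\gamma\in[\lambda,1]$, and write $q=q(p)$. All trial vectors are nonzero, since $(p+\gamma q,z(p))>0$. By (2), the step is halved only when $\gamma>2\lambda$. The halving therefore ends with $\gamma\ge\lambda$ and $(q,z(w))\ge0$. Now (1) and (3) give

$$
h(w)\ge h(p+\lambda q)+(\gamma-\lambda)(q,z(w))\ge h(p)+\lambda^2.
$$

The vector $w$ is a convex combination of two unit vectors, so $\|w\|\le1$. As $h(w)>0$, we obtain

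$$
h(w/\|w\|)\ge h(w)\ge h(p)+\lambda^2.
$$

Thus the conditions $h(p)\ge0$ and $\gamma\in[\lambda,1]$ persist, and every iteration increases $h(p)$ by at least $\lambda^2$. Since $h$ is bounded on the unit sphere, there are finitely many iterations. ∎

## 6. Algorithm for computing the optimal control

### 6.1. Semi-analytical algorithm

Let $\mathbf{DA}$ be one of $\mathbf{GJK}^*$, $\mathbf G$ and $\mathbf{SA}$. The parameter $\gamma$ matters only for $\mathbf{SA}$. It may be reset to $1$ at each call or carried over from the previous call.

> **Algorithm 4:** $\mathbf S_\varepsilon(p;\alpha)$
> 1. Set $t\gets0$, $\gamma\gets1$ and $x\gets\mathbf{GJK}_\varepsilon(0,p)$.
> 2. If $\|x\|\le\varepsilon$, return $(0,p)$. Otherwise set $p\gets x/\|x\|$.
> 3. While $\|z(t,p)\|>\varepsilon$:
>    - set $t\gets t+\max\{h(t,p),0\}/v$;
>    - set $p\gets\mathbf{DA}_\alpha(t,p;\gamma)$.
> 4. Return $(t,p)$.

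We fix $\alpha$ and the input vector, and denote the output by $(T_\varepsilon,p_\varepsilon)$.

**Theorem 5.** *Assume RP1, RP2, RT4 and $T^*<\infty$. Let $\alpha>0$, $\|p\|=1$ and $\mathbf{DA}\in\{\mathbf{GJK}^*,\mathbf G,\mathbf{SA}\}$.*

*(i) For every $\varepsilon>0$, Algorithm 4 terminates, together with all its subroutines. Line 3 performs at most $1+(1+\alpha)vT^*/\varepsilon$ iterations, and $T_\varepsilon\le T^*$.*

*(ii) $T_\varepsilon\to T^*$ as $\varepsilon\to+0$.*

*(iii) If $T^*>0$, every limit point of $p_\varepsilon$ as $\varepsilon\to+0$ solves (4). In particular, if $T^*>0$ and (4) has a unique solution $p^*$, then $p_\varepsilon\to p^*$.*

**Proof.** (i) Line 1 terminates by Lemma 3. Suppose that the algorithm does not return at line 2. Then the stopping test of Algorithm 1 gives $h(0,p)\ge\|x\|-\varepsilon>0$ for the new $p$. We show that each iteration of line 3 terminates and preserves the conditions

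$$
t\le T^*,\qquad h(t,p)\ge0. \tag{7}
$$

Let $t'=t+h(t,p)/v$. Since $h(T^*,p)\le0$, Lemma 2(a) gives

$$
h(t,p)\le v(T^*-t),\qquad h(t',p)\ge h(t,p)-v(t'-t)=0.
$$

Hence $(t',p)$ satisfies (7). If $0\notin K(t')$, the call of $\mathbf{DA}$ terminates by Lemma 3 or Lemma 4. If $0\in K(t')$, then $z(t',p)=0$ by Lemma 2(c), so (5) already holds and the call returns at once. In both cases the returned vector satisfies (5) at time $t'$, which implies the second condition in (7).

Every iteration after the first starts with

$$
\varepsilon<\|z(t,p)\|\le(1+\alpha)h(t,p),
$$

and so increases $t$ by more than $\varepsilon/((1+\alpha)v)$. Together with $t\le T^*$, this proves (i).

(ii) At either exit, $K(T_\varepsilon)$ contains a point of norm at most $\varepsilon$. Thus $h(T_\varepsilon,r)\le\varepsilon$ for every unit vector $r$. A limit point $\bar t\in[0,T^*]$ of $T_\varepsilon$ therefore satisfies $h(\bar t,r)\le0$ for all such $r$. By Lemma 2(b), $0\in K(\bar t)$, so $\bar t=T^*$.

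(iii) By (ii), $T_\varepsilon>0$ for small $\varepsilon$. The output then comes from line 4 and satisfies (7). A limit point $\bar p$ of $p_\varepsilon$ consequently has $h(T^*,\bar p)\ge0$. Lemma 2(c) gives $z(T^*,\bar p)=0$, so $\bar p$ solves (4). The last assertion follows from compactness of the unit sphere. ∎

### 6.2. Conditions for convergence of the support vector

Nothing in this subsection is needed for the proof. It explains why part (iii) differs from the original wording.

If $T^*=0$, then $h(0,r)\le0$ for every unit $r$. Algorithm 1 can then stop only with $\|x\|\le\varepsilon$, and Algorithm 4 returns its arbitrary input vector. That vector need not solve (4), for example when $G(0)$ is a ball with $s_0$ on its boundary. No control is needed in this case.

If $T^*>0$, system (4) has a solution by Theorem 5. Every solution is an outer normal of $R(T^*)$ and an inner normal of $G(T^*)$ at their common point. The solution is therefore unique if either set has only one unit outer normal there. Theorem 12 of Buzikov and Mayer (2024) asserts uniqueness in general, but it can fail when neither set is smooth at that point.

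**Example 6.** Let $n=2$, $A=0$, $U=\{0\}$ and $s_0=0$, so that $R(t)=\{0\}$. Let $G(t)=\{g(t)\}$, where

$$
g(t)=(1-t)^2(\cos\theta(t),\sin\theta(t)),\qquad\theta(t)=-\ln(1-t),\qquad0\le t<1.
$$

Extend $g$ by zero for $t\ge1$ and along its tangent line for $t<0$. All assumptions hold with $v_R=1$ and $v_G=\sqrt5$. Here $T^*=1$, and every unit vector solves (4).

We show that $p_\varepsilon$ has no limit. For $\varepsilon<1$, line 1 returns $g(0)$. The iterates $(t_k,p_k)$ of line 3 therefore do not depend on $\varepsilon$, which only determines where the sequence is stopped. They satisfy

$$
(p_k,g(t_k))>0,\qquad0<t_{k+1}-t_k\le(1-t_k)^2/v.
$$

Hence $t_k<1$, and for $k\ge1$ the pair $(t_k,p_k)$ is the output for $\varepsilon=(1-t_k)^2$. By Theorem 5, $t_k\to1$. It follows that $\theta(t_k)\to\infty$, while

$$
0<\theta(t_{k+1})-\theta(t_k)\le-\ln\big(1-(1-t_k)/v\big)\to0.
$$

Every unit vector $e$ is thus a limit point of $g(t_k)/\|g(t_k)\|$. A limit $\bar p$ of $p_\varepsilon$ would satisfy $(\bar p,e)\ge0$ for all such $e$, which is false for $e=-\bar p$.

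## 7. Conclusions

Under RP1, RP2, RT4 and $T^*<\infty$, the semi-analytical algorithm terminates because a bounded quantity changes by at least a fixed amount at each step. This quantity is $\|x\|$ in the Gilbert and GJK algorithms, $h(p)$ in steepest ascent, and $t$ in the outer loop. Lemma 1 handles the first two, and the Lipschitz bound handles the third.

The bound on the number of outer iterations is explicit. The inner bounds come from compactness and are not. As in the original theorem, exact arithmetic is assumed, and the gradient ascent subroutine of Buzikov and Mayer is not covered.

## Appendix A. Auxiliary statement

For completeness we recall why RP1 makes the compact convex set $R(t)$ strictly convex. We use Lyapunov's convexity theorem in the following form: for an integrable $\varphi:[0,t]\to\mathbb R^n$, there is a measurable set $E$ with $\int_E\varphi=\frac12\int_0^t\varphi$.

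Let controls $u_1,u_2$ lead to minimizers $s_1,s_2$ of a nonzero linear form on $R(t)$. Choose $E$ for $\varphi(\tau)=\Phi(t)\Phi(\tau)^{-1}(u_2(\tau)-u_1(\tau))$, where $\Phi$ is the fundamental matrix. Exchanging $u_1$ and $u_2$ on $E$ produces two admissible controls that both lead to $(s_1+s_2)/2$. This point is also a minimizer, so it lies on $\partial R(t)$. By RP1 the two new controls agree almost everywhere. Hence so do $u_1$ and $u_2$, and $s_1=s_2$.

## References

Bach, F. (2015). Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization*, 25. arXiv:1211.6302.

Barr, R. O. (1969). An efficient computational procedure for a generalized quadratic programming problem. *SIAM Journal on Control*, 7.

Barr, R. O., and Gilbert, E. G. (1969). Some efficient algorithms for a class of abstract optimization problems arising in optimal control. *IEEE Transactions on Automatic Control*, 14.

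Buzikov, M. E. (2024). Computing the minimum-time interception of a moving target. *Journal of Optimization Theory and Applications*.

Buzikov, M. E., and Mayer, A. M. (2024). Numerical methods for solving minimum-time problem for linear systems. arXiv:2410.20963.

Eaton, J. H. (1962). An iterative solution to time-optimal control. *Journal of Mathematical Analysis and Applications*, 5.

Frank, M., and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3.

Gilbert, E. G. (1966). An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM Journal on Control*, 4.

Gilbert, E. G., and Foo, C.-P. (1990). Computing the distance between general convex objects in three-dimensional space. *IEEE Transactions on Robotics and Automation*, 6.

Gilbert, E. G., Johnson, D. W., and Keerthi, S. S. (1988). A fast procedure for computing the distance between complex objects in three-dimensional space. *IEEE Journal on Robotics and Automation*, 4.

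Ho, Y.-C. (1962). A successive approximation technique for optimal control systems subject to input saturation. *Journal of Basic Engineering*, 84.

Lee, E. B., and Markus, L. (1967). *Foundations of Optimal Control Theory*. Wiley.

Mirtich, B. (1996). *Impulse-based Dynamic Simulation of Rigid Body Systems*. PhD thesis, University of California, Berkeley.

Montaut, L., Le Lidec, Q., Petrík, V., Sivic, J., and Carpentier, J. (2024). GJK++: Leveraging acceleration methods for faster collision detection. *IEEE Transactions on Robotics*, 40.

Neustadt, L. W. (1960). Synthesizing time optimal control systems. *Journal of Mathematical Analysis and Applications*, 1.

Polak, E. (1971). *Computational Methods in Optimization: A Unified Approach*. Academic Press.

Ramdas, A., and Peña, J. (2014). Towards a deeper geometric, analytic and algorithmic understanding of margins. arXiv:1406.5311.

Xu, H.-K. (2017). Convergence analysis of the Frank-Wolfe algorithm and its generalization in Banach spaces. arXiv:1710.07367.
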